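# Firm Capacity of Day-Ahead Demand Side Resources with Random Load-Shifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A demand side resource (DSR) that is scheduled a day ahead removes load from one period and returns it, in random shares, to earlier and later periods. We ask how much generation capacity such resources can replace under a per-period reserve chance constraint. We assume normal forecast errors and bounded, time-homogeneous, aperiodic shift factors that conserve energy on average and are independent within each receiving period. We also assume that shift uncertainty raises the reserve requirement, which we prove for symmetric densities and for all sufficiently high reliability levels.

For every demand profile of bounded depth and every DSR size, we determine the replaceable capacity up to constant factors. For long peaks, we obtain its exact leading term from a variational problem. Even if DSRs are free and unlimited, they lower the requirement of a flat peak of $H$ periods only by order $H^{-2}$ if some offer shifts load in a net direction, and only by order $H^{-4}$ if none does. With deterministic shifts, they would remove the peak entirely. We give the constants explicitly and also treat rounded peaks. The chance constraint need not be convex.

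*Key words:* Demand Response, Capacity Credit, Load Shifting, Chance Constraints, Asymptotic Analysis

## 1. Introduction

A power system must hold enough generation capacity for its highest demand, and one reason to contract DSRs is to hold less. However, most DSRs move consumption rather than cancel it. If a peak lasts longer than the shift, the displaced load returns inside the peak and has to be moved again. Each move adds uncertainty, because the operator does not know exactly when the load will return.

The manuscript *Day-Ahead Scheduling of Demand Side Resources with Load-Shifting* (Anonymous, n.d.), which we call the source paper, provides a model of this situation. Its DSR schedule is fixed a day ahead, load is shifted randomly in both directions of time, and generation capacity must cover demand with a prescribed probability in every period. The source paper minimizes the operating cost of a given fleet. We use its demand model to ask how much smaller the fleet could be. We call this quantity the *firm capacity* of the DSRs.

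We make three contributions, all under the assumptions summarized in the abstract and stated in Section 4. First, we characterize firm capacity up to constant factors for arbitrary demand profiles of bounded depth (Theorem 1). It is determined by a single bottleneck interval, through the length of the interval and the average demand in it.

Second, we find the exact leading term for long peaks (Theorem 2). The term is the same for every fixed DSR size, and it depends on the shift distributions only through their means and variances. If equally effective offers shift load forward and backward, it is the lowest eigenvalue of a Schrödinger operator whose potential is the inverted demand curve.

Third, we evaluate this term for flat and parabolic peaks (Corollaries 1 and 2). Symmetric shifting, as in the base case of the source paper, provides a lower order of firm capacity than shifting in one direction. Offering the earlier and later parts of the same resource separately raises the order from $H^{-4}$ to $H^{-2}$ on a flat peak.

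Section 2 discusses earlier work. Sections 3 and 4 introduce the problem and the model, and Section 5 contains the results. Section 6 applies them to the base case, and Section 7 concludes. Proofs are collected in the appendix.

## 2. Literature Review

Our question comes from the literature on capacity values (Subsection 2.1), and our methods come from nonlinear analysis (Subsection 2.2).

### 2.1. Capacity Value of DSRs

Earle et al. (2009) find by simulation that the capacity value of demand response has decreasing returns to scale. Zhou et al. (2015) include load recovery in adequacy simulations, and Ren et al. (2026) simulate the effect of recovery deadlines for data centers. Li et al. (2026) review how accreditation rules account for duration and rebound.

Analytical results are available for storage, whose discharge the operator controls (Cruise and Zachary 2018, Mo et al. 2021). A recent preprint derives power-duration envelopes for thermal loads under rebound caps (arXiv:2612.42246). In our problem, the rebound is random and cannot be controlled. We know of no earlier characterization of firm capacity for this case.

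That uncertainty about the effect of an instrument limits its useful size goes back to Brainard (1967). Here, the limit depends on the whole demand profile, because load must be passed through many periods.

### 2.2. Solution Approaches

The second-order expansion of a quantile that we use is standard (Gouriéroux et al. 2000). The source paper assumes for its convexity results that the quantile is convex in the schedule. We do not need this assumption.

In the limit of long peaks, the reserve constraint becomes a differential inequality with a quadratic term. Baras and Pierre (1985) give a duality criterion for the solvability of such problems, and the functional in our Proposition 5 is of their type. Using high powers of cutoff functions as weights follows the test function method of Mitidieri and Pohozaev (2001). Our minimax argument is modeled on Donsker and Varadhan (1975). The form of Theorem 1 is inspired by estimates of the lowest Schrödinger eigenvalue through local averages of the potential (Fefferman 1983).

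These results do not apply directly to our constraint. It is discrete, possibly nonconvex, and quadratic only for small dispatch quantities, whereas we must bound the effect of arbitrarily large schedules.

## 3. Problem Description

An operator announces a DSR schedule before demand and load shifts are observed. The schedule determines the distribution of the residual demand $L_t$ in each period $t$. Generation capacity $K$ is sufficient if

$$\mathbf P\{L_t>K\}\le\epsilon\qquad\text{for all }t. \tag{1}$$

This is the reserve constraint (8) of the source paper, evaluated under the day-ahead distribution and with constant available capacity. Firm capacity is the largest reduction in the required $K$ that scheduling can achieve.

We ignore offer prices, so our upper bounds hold at any prices. We index periods by all integers, so load cannot disappear across the ends of a planning horizon. Isolated peaks and repeating daily profiles are both covered.

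## 4. Model

### 4.1. Demand Side Resources Model

There are $N$ offer segments, each of size $g\in(0,\infty]$. A *schedule* is a bounded array $u=(u_{t,n})$ with $0\le u_{t,n}\le g$. The random share $\beta_{t,t',n}$ of the reduction $u_{t,n}$ returns in period $t'$. Residual demand is

$$L_t(u)=L^{\max}-d_t+\xi_t-\sum_n u_{t,n}+\sum_n\sum_j\beta_{t-j,t,n}\,u_{t-j,n}.$$

Here, $\xi_t$ is the forecast error and $d_t$ is the distance of forecast demand from its peak $L^{\max}$. We fix a maximum depth $\bar d>0$ and call $d$ a *profile* if $0\le d_t\le\bar d$ and $\inf_t d_t=0$.

**Assumption 1.**

*(a) Each $\xi_t$ is normal with mean zero and variance $\sigma^2>0$, and $0<\epsilon<1/2$.*

*(b) The distribution of $\beta_{t,t+j,n}$ does not depend on $t$. The factor is zero unless $j\in J_n$, where $J_n\subseteq\{\pm1,\dots,\pm W\}$ has greatest common divisor one. For $j\in J_n$, it is nonnegative and bounded, with mean $p_{j,n}$ and variance $v_{j,n}>0$.*

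*(c) Energy is conserved on average: $\sum_jp_{j,n}=1$ for all $n$.*

*(d) For each $t$, the error $\xi_t$ and the factors $\beta_{t-j,t,n}$ are mutually independent.*

Part (d) allows forecast errors to be correlated over time. It also allows the shares of a single dispatch to be dependent, for instance to sum exactly to one.

### 4.2. Reserve Model

Let $q>0$ be the $(1-\epsilon)$-quantile of the standard normal distribution. For a vector $x=(x_{j,n})$, indexed by $n$ and $j\in J_n$, let

$$Y_x=\sum_{j,n}(\beta_{-j,0,n}-p_{j,n})\,x_{j,n}.$$

The *reserve premium* $\Pi(x)$ is defined by $\mathbf P\{\xi_0+Y_x>\sigma q+\Pi(x)\}=\epsilon$. It is the additional capacity that a period needs because the load shifted into it is uncertain.

**Assumption 2.** *$\Pi(x)>0$ for all $x\ne0$, and $\liminf_{|x|\to\infty}\Pi(x)/|x|>0$.*

**Proposition 1.** *Under Assumption 1, $\Pi$ is continuous, and as $x\to0$,*

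$$\Pi(x)=\sum_{j,n}b_{j,n}x_{j,n}^2+O(|x|^3),\qquad b_{j,n}=\frac{q\,v_{j,n}}{2\sigma}. \tag{2}$$

*Assumption 2 holds for every $\epsilon<1/2$ if each nonzero factor has a density that is symmetric about its mean. For arbitrary factor distributions, it holds for all sufficiently small $\epsilon$.*

### 4.3. Firm Capacity

For a sequence $w$, define

$$(\Delta_nw)_t=w_t-\sum_jp_{j,n}w_{t-j},\qquad(\Delta_n^*w)_t=w_t-\sum_jp_{j,n}w_{t+j}.$$

Write $u_n=(u_{t,n})_t$ and $u^{(t)}=(u_{t-j,n})_{j,n}$. Without DSRs, Constraint (1) requires $K=L^{\max}+\sigma q$. Firm capacity is therefore

$$\kappa(d,g)=\sup_u\ \inf_t\Big\{d_t+\sum_n(\Delta_nu_n)_t-\Pi(u^{(t)})\Big\}. \tag{3}$$

The schedule $u=0$ shows that $\kappa\ge0$. The following benchmark shows that only the randomness of the shifts keeps unlimited DSRs from removing an isolated peak.

**Proposition 2.** *Let Assumption 1 hold, and let $d_t=\bar d$ for all but finitely many $t$. If the factors are replaced by their means, so that $\Pi$ vanishes in (3), then $\kappa(d,\infty)=\bar d$.*

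We describe each segment by three parameters,

$$\mu_n=\sum_jj\,p_{j,n},\qquad s_n^2=\sum_jj^2p_{j,n},\qquad b_n=\sum_jb_{j,n}.$$

They measure the net direction, the spread, and the uncertainty of its shifts. We set **$r=1$ if some $\mu_n\ne0$, and $r=2$ if all $\mu_n=0$.**

## 5. Solution Approach

Assumptions 1 and 2 hold throughout this section. We write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$.

### 5.1. Upper Bounds on Firm Capacity

We bound (3) by averaging over periods with weights $\lambda_t$. If the weights vary slowly, a large dispatch adds more reserve premium than it removes weighted load. This yields a bound that does not involve $g$.

**Proposition 3.** *Let $\lambda$ be nonnegative and summable.*

*(a) If $g<\infty$, then*

$$\kappa\sum_t\lambda_t\le\sum_t\lambda_td_t+g\sum_{t,n}(\Delta_n^*\lambda)_t^+.$$

*(b) For every $\eta\in(0,1)$, there is a $\theta>0$, independent of $d$ and $g$, with the following property. If $\lambda_t>0$ and $|\lambda_{t+j}-\lambda_t|\le\theta\lambda_t$ for all $t$ and $|j|\le W$, then*

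$$\kappa\sum_t\lambda_t\le\sum_t\lambda_td_t+(1+\eta)\sum_{t,n}\frac{\big((\Delta_n^*\lambda)_t^+\big)^2}{4b_n\lambda_t}. \tag{4}$$

On slowly varying sequences, $\Delta_n$ and $\Delta_n^*$ act like the differential operators

$$\mathcal D_nU=\mu_nU',\quad\mathcal D_n^*f=-\mu_nf'\quad(r=1),\qquad\qquad\mathcal D_n=\mathcal D_n^*=-\frac{s_n^2}{2}\frac{d^2}{dx^2}\quad(r=2).$$

The continuous counterpart of the last sum in (4) is

$$\mathcal I(f)=\sum_n\int_{\{f>0\}}\frac{\big((\mathcal D_n^*f)^+\big)^2}{4b_nf}\,dx.$$

For $r=1$, this is a Fisher information that weights rising and falling parts of $f$ separately. A *test density* on an open interval $\Omega$ is a function $f=\psi^6$ with $0\le\psi\in C_c^\infty(\Omega)$ and $\int f=1$. The sixth power ensures that $\mathcal I(f)$ is finite.

**Proposition 4.** *For every test density $f$, as $h\to0$ and uniformly over profiles $d$ and sizes $g$,*

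$$\kappa(d,g)\;h\sum_tf(ht)\le h\sum_tf(ht)\,d_t+h^{2r}\big(\mathcal I(f)+o(1)\big).$$

### 5.2. Arbitrary Demand Profiles

Our first main result shows that weights concentrated on a single interval are always tight up to a constant. Let

$$m(d,g)=\inf_{\mathcal T}\left\{\frac1{|\mathcal T|}\sum_{t\in\mathcal T}d_t+\min\Big\{\frac g{|\mathcal T|^{r}},\frac1{|\mathcal T|^{2r}}\Big\}\right\},$$

where $\mathcal T$ ranges over nonempty finite intervals of periods.

**Theorem 1 (Bottleneck Interval).** *Under Assumptions 1 and 2, there are constants $c,C>0$ such that*

$$c\,m(d,g)\le\kappa(d,g)\le C\,m(d,g)$$

*for every profile $d$ and every $g\in(0,\infty]$. The constants depend only on $\sigma$, $\epsilon$, $\bar d$, and the factor distributions of the $N$ segments.*

The profile may be rough and may have any number of peaks. The exponents have a simple explanation. Lowering $\ell$ consecutive peak periods by $\delta$ requires dispatch quantities of order $\delta\ell^r$, because load needs about $\ell$ moves to leave the interval with a net direction and about $\ell^2$ moves without one. These quantities must not exceed $g$. They also create a premium of order $\delta^2\ell^{2r}$, which must not exceed $\delta$.

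### 5.3. Long Peaks

A *peak shape* is a function $V:\mathbb R\to[0,\infty]$ with $V(0)=0$ that is of one of two types:

- (i) $V$ is finite and continuous on the closure of a bounded open interval $\Omega$, and infinite elsewhere.
- (ii) $V$ is finite and continuous on $\Omega=\mathbb R$, and for some $a>0$, the ratio $V(x)/|x|^a$ stays between two positive constants for large $|x|$.

We stretch the shape into the profiles $d_t^h=\min\{h^{2r}V(ht),\bar d\}$ and define

$$\mathcal E(V)=\inf\Big\{\int_\Omega Vf\,dx+\mathcal I(f):\ f\text{ is a test density on }\Omega\Big\}.$$

To construct schedules, we need the dual of this problem. For a tuple $U=(U_1,\dots,U_N)$ of nonnegative functions in $C_c^\infty(\mathbb R)$ and a probability measure $\nu$ on $\mathbb R$, let

$$G_U=\sum_n\big(\mathcal D_nU_n-b_nU_n^2\big),\qquad\tilde{\mathcal I}(\nu)=\sup_U\int G_U\,d\nu.$$

**Proposition 5.** *For every peak shape,*

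$$\mathcal E(V)=\sup_U\inf_x\{V(x)+G_U(x)\}=\min_\nu\Big\{\int V\,d\nu+\tilde{\mathcal I}(\nu)\Big\}.$$

**Theorem 2 (Firm Capacity of Long Peaks).** *Let Assumptions 1 and 2 hold, let $V$ be a peak shape, and let $g_h\in(0,\infty]$ satisfy $g_h/h^r\to\infty$. Then*

$$\lim_{h\to0}h^{-2r}\kappa(d^h,g_h)=\mathcal E(V).$$

In particular, any fixed DSR size achieves the same leading term as an unlimited one. The proof shows that schedules of the form $u_{t,n}=h^rU_n(ht)$ come arbitrarily close to this term.

### 5.4. Flat and Parabolic Peaks

A *flat peak* has $d_t=0$ for $0\le t\le H$ and $d_t=\bar d$ otherwise. A *parabolic peak* has $d_t=\min\{\gamma t^2,\bar d\}$. In the next two results, Assumptions 1 and 2 hold, $g\in(0,\infty]$ is fixed, and $\sim$ refers to $H\to\infty$ or $\gamma\to0$. The segments enter only through

$$A_+=\sum_{\mu_n>0}\frac{\mu_n^2}{b_n},\qquad A_-=\sum_{\mu_n<0}\frac{\mu_n^2}{b_n},\qquad B=\sum_n\frac{s_n^4}{4b_n}.$$

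We use the following known fact (Dauge and Helffer 1993; Fournais and Helffer 2010, Chapter 3). The lowest eigenvalue of $-d^2/dx^2+x^2$ on $(a,\infty)$, with a Neumann condition at $a$, has a minimum $\Theta_0\approx0.5901$ over $a\in\mathbb R$. The minimum is attained at $a=-\sqrt{\Theta_0}$. The corresponding eigenfunction is positive and decays rapidly, as does its derivative. The number $\Theta_0$ is known in superconductivity as the de Gennes constant.

**Corollary 1 (Shifts with a Net Direction).** *Let $r=1$.*

*(a) If $A_+=A_-=A$, then $\mathcal E(V)$ is the lowest Dirichlet eigenvalue of $-A\,d^2/dx^2+V$ on $\Omega$.*

*(b) For the flat peak,*

$$\kappa\sim\frac{\pi^2\big(\sqrt{A_+}+\sqrt{A_-}\big)^2}{4H^2}.$$

*(c) For the parabolic peak, $\kappa\sim\sqrt{A\gamma}$ if $A_+=A_-=A$. If one of $A_\pm$ equals $A$ and the other is zero, then $\kappa\sim\Theta_0\sqrt{A\gamma}$.*

**Corollary 2 (Shifts without a Net Direction).** *Let $r=2$. For the flat peak,*

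$$\kappa\sim\frac{c_1B}{H^4},\qquad c_1=\max_{M>0}\ 64M^2\left(\int_0^1\frac{dy}{\sqrt{1+M^2(1-y^2+y^4/3)}}\right)^4.$$

*For the parabolic peak, $\kappa\sim c_2(B\gamma^2)^{1/3}$ with an absolute constant $c_2\in(0,\infty)$.*

Numerical evaluation of the integral gives $c_1\approx22.6$.

## 6. Results for the Base Case

In the base case of the source paper, the factors for the four preceding and the four following periods are independent and uniform on $[0,1/4]$. We take the forecast variance to be constant. Assumption 1 then holds, and Assumption 2 holds for every $\epsilon<1/2$ by Proposition 1. For one segment, we have $\mu=0$, $s^2=7.5$, $b=q/(48\sigma)$, and $B=675\,\sigma/q$.

Now suppose that an aggregator can split this resource into an earlier-shifting and a later-shifting offer, each with four independent factors that are uniform on $[0,1/2]$. Dispatching $u_t/2$ from each offer reproduces the base case exactly. For the split offers, $\mu_n=\pm2.5$, $b_n=q/(24\sigma)$, and $A_\pm=150\,\sigma/q$. Table 1 compares the designs.

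**Table 1** Leading terms of firm capacity

| Offers | Flat peak | Parabolic peak |
|---|---|---|
| Base case | $675\,c_1\,(\sigma/q)\,H^{-4}$ | $c_2\,(675\,\sigma/q)^{1/3}\gamma^{2/3}$ |
| Later-shifting offer only | $37.5\,\pi^2(\sigma/q)\,H^{-2}$ | $\Theta_0\,(150\,\sigma/q)^{1/2}\gamma^{1/2}$ |
| Both offers, cleared separately | $150\,\pi^2(\sigma/q)\,H^{-2}$ | $(150\,\sigma/q)^{1/2}\gamma^{1/2}$ |

On sufficiently long peaks, tying the two directions together is worse than giving up one of them. Clearing them separately yields four times the firm capacity of one direction on a flat peak, and $1/\Theta_0\approx1.69$ times as much on a parabolic peak.

Diversification raises the leading term, although size does not. With $N$ independent copies of the offers, $A_\pm$ and $B$ are multiplied by $N$. Segments that share the same realization of the factors act as one larger segment.

Table 1 reports limits. We do not claim that they are numerically accurate for peaks that are only a few times longer than the shift window.

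## 7. Conclusion

Under Assumptions 1 and 2, we determined the firm capacity of day-ahead DSRs up to constants for all profiles of bounded depth, and exactly to leading order for long peaks. On such peaks, the limiting factors are the predictability and the net direction of the shifts rather than the contracted quantity. This gives operators a reason to procure earlier and later shifts as separate products.

Our analysis does not cover net energy conservation, dependence among the shifts that enter the same period, or reliability targets that are summed over periods. Each of these may change the exponents.

# Appendix

The proofs of the propositions use neither the theorems nor the corollaries. Unnumbered constants $c$ and $C$ may change from line to line and never depend on $d$, $g$, or $h$.

## EC.1. A Proposition for Constructing Schedules

Let $(\nabla_1Z)_t=Z_t-Z_{t-1}$ and $(\nabla_2Z)_t=2Z_t-Z_{t-1}-Z_{t+1}$. Fix a segment $n_0$, with $\mu_{n_0}\ne0$ if $r=1$.

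**Proposition EC.1.** *For every bounded sequence $Z$, there is a sequence $w$ with $0\le w_t\le C\|Z\|_\infty$ and $\Delta_{n_0}w=\nabla_rZ$, where $C$ does not depend on $Z$.*

*Proof.* Let $(Sw)_t=w_{t-1}$. Then $\Delta_{n_0}=P(S)$ with $P(\zeta)=1-\sum_jp_{j,n_0}\zeta^j$. On the unit circle, $P(\zeta)=0$ forces $\zeta^j=1$ for all $j\in J_{n_0}$, and hence $\zeta=1$ by Assumption 1(b). This zero has order exactly $r$, because $P'(1)=-\mu_{n_0}$, and $P''(1)=-s_{n_0}^2$ if $\mu_{n_0}=0$.

Thus $\Delta_{n_0}=\nabla_rQ(S)$, where $Q$ is a real Laurent polynomial with no zeros on the unit circle. The function $1/Q$ is analytic in an annulus around the circle, so its Laurent coefficients are real and absolutely summable. They define a bounded inverse of $Q(S)$ on bounded sequences.

Set $\tilde w=Q(S)^{-1}Z$ and $w=\tilde w+\|\tilde w\|_\infty$. The claim follows because $\Delta_{n_0}$ maps constants to zero. ∎

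## EC.2. Proofs of Theorems

### Proof of Theorem 1

Write $\omega(\ell)=\min\{g\ell^{-r},\ell^{-2r}\}$ and $m=m(d,g)$.

*Upper bound.* Consider an interval of length $\ell$. After translating the profile, it is $\{1,\dots,\ell\}$. Fix a test density $f$ on $(0,1)$ and let $h=1/\ell$. For all $\ell$ above a constant $\ell_0$, we have

$$h\sum_tf(ht)\ge\frac12,\qquad h\sum_tf(ht)d_t\le\frac{\|f\|_\infty}{\ell}\sum_{t=1}^\ell d_t.$$

For $\lambda_t=f(ht)$, Taylor's theorem gives $h\sum_{t,n}|(\Delta_n^*\lambda)_t|\le Ch^r$. After enlarging $\ell_0$ if necessary, Propositions 3(a) and 4 together yield

$$\kappa\le C\Big(\frac1\ell\sum_{t=1}^\ell d_t+\omega(\ell)\Big). \tag{EC.1}$$

It remains to treat $\ell\le\ell_0$. We have $\kappa\le Ng$, because $\Pi\ge0$, $(\Delta_nu_n)_t\le g$, and $\inf_td_t=0$. We also have $\kappa\le\bar d$, because the averages of $\Delta_nu_n$ over long intervals tend to zero for each bounded schedule. Hence $\kappa\le C\min\{g,1\}\le C\ell_0^{2r}\omega(\ell)$. So (EC.1) holds for all intervals, and $\kappa\le Cm$.

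*Lower bound.* We may assume $m>0$. Intervals of length one show that $m\le\omega(1)$. Let $\ell$ be the smallest integer with $\omega(\ell)\le m/2$. Then $\ell\ge2$ and $m/2<\omega(\ell-1)\le16\,\omega(\ell)$, so

$$m\ell^r\le32\min\{g,\ell^{-r}\}. \tag{EC.2}$$

Partition the periods into consecutive blocks $\mathcal T_k$ of length $\ell$. By the definition of $m$, each block satisfies $\sum_{t\in\mathcal T_k}d_t\ge\ell m/2$. In each block, independently draw a period $\tau_k$ with probability proportional to $d_t$. For $t\in\mathcal T_k$, we then have $\mathbf P\{\tau_k=t\}\le2d_t/(\ell m)$.

For $\tau_k\le t<\tau_{k+1}$, define

$$Z_t^\tau=t-\tau_k\quad(r=1),\qquad Z_t^\tau=\tfrac12(t-\tau_k)(\tau_{k+1}-t)\quad(r=2).$$

Then $0\le Z_t^\tau\le2\ell^r$, and $(\nabla_rZ^\tau)_t=1$ unless $t$ was drawn. At $t=\tau_k$, the value of $\nabla_rZ^\tau$ is $1-(\tau_k-\tau_{k-1})$ if $r=1$ and $1-\frac12(\tau_{k+1}-\tau_{k-1})$ if $r=2$. Both values are at least $1-2\ell$. The deterministic sequence $Z=\mathbb EZ^\tau$ therefore satisfies

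$$0\le Z_t\le2\ell^r,\qquad(\nabla_rZ)_t\ge1-4d_t/m.$$

Let $\delta=c_0m$ with $0<c_0\le1/4$. We apply Proposition EC.1 to $\delta Z$ and dispatch only segment $n_0$. With (EC.2), we obtain a nonnegative $u$ with

$$d_t+(\Delta_{n_0}u_{n_0})_t\ge\delta,\qquad\|u\|_\infty\le C_1\delta\ell^r\le32c_0C_1\min\{g,\ell^{-r}\}.$$

If $32c_0C_1\le1$, then $u$ is a schedule and $\|u\|_\infty\le1$. Proposition 1 gives

$$\Pi(u^{(t)})\le C_2\|u\|_\infty^2\le32c_0C_1^2C_2\,\delta.$$

For a sufficiently small constant $c_0$, this is at most $\delta/2$. By (3), $\kappa\ge c_0m/2$. ∎

### Proof of Theorem 2

Let $f$ be a test density on $\Omega$. Since $d_t^h\le h^{2r}V(ht)$, Proposition 4 and the convergence of Riemann sums give

$$\limsup_{h\to0}h^{-2r}\kappa(d^h,g_h)\le\int_\Omega Vf\,dx+\mathcal I(f).$$

Taking the infimum over $f$ proves the upper bound.

Now let $\delta<\mathcal E(V)$. By Proposition 5, there is a $U$ with $V+G_U\ge\delta$ on $\mathbb R$. Set $u_{t,n}=h^rU_n(ht)$, which is at most $g_h$ for small $h$. Taylor's theorem and (2) give, uniformly in $t$,

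$$(\Delta_nu_n)_t=h^{2r}\big(\mathcal D_nU_n(ht)+O(h)\big),\qquad\Pi(u^{(t)})=h^{2r}\Big(\sum_nb_nU_n(ht)^2+O(h)\Big).$$

The expression in braces in (3) thus equals

$$h^{2r}\Big(\min\{V(ht),h^{-2r}\bar d\}+G_U(ht)+O(h)\Big).$$

Since $G_U$ is bounded, this is at least $h^{2r}(\delta-O(h))$ for all $t$ once $h$ is small. Letting $\delta\uparrow\mathcal E(V)$ completes the proof. ∎

## EC.3. Proofs of Corollaries

The flat peak is $d^h$ for $h=1/H$ and the shape that vanishes on $[0,1]$ and is infinite elsewhere. The parabolic peak is $d^h$ for $V(x)=x^2$ and $h^{2r+2}=\gamma$. By Theorem 2, it suffices to compute $\mathcal E(V)$.

### Proof of Corollary 1

We first show that

$$\mathcal E(V)=\inf_\varphi\int_\Omega\Big(A_+\big((\varphi')^-\big)^2+A_-\big((\varphi')^+\big)^2+V\varphi^2\Big)dx, \tag{EC.3}$$

where $\varphi$ ranges over nonnegative Lipschitz functions on $\mathbb R$ with compact support in $\bar\Omega$ and $\int\varphi^2=1$. For a test density $f=\psi^6$, the choice $\varphi=\psi^3$ gives the value $\int Vf+\mathcal I(f)$. This proves "$\ge$".

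Conversely, for every such $\varphi$ and every $U$, integration by parts gives

$$\int G_U\varphi^2=\sum_n\int\big(-2\mu_nU_n\varphi\varphi'-b_nU_n^2\varphi^2\big)\le\sum_n\int\frac{\big((\mu_n\varphi')^-\big)^2}{b_n}.$$

Proposition 5 with $\nu=\varphi^2dx$ proves "$\le$".

*Part (a).* If $A_+=A_-$, then (EC.3) is the Rayleigh formula for the lowest eigenvalue.

*Part (b).* Let $a=\sqrt{A_-}/(\sqrt{A_+}+\sqrt{A_-})$. On $[a,1]$, the function $\tilde\varphi(x)=\int_x^1(\varphi')^-$ dominates $\varphi$ and vanishes at $1$. Wirtinger's inequality for functions that vanish at one endpoint gives

$$\int_a^1\varphi^2\le\int_a^1\tilde\varphi^2\le\frac{4(1-a)^2}{\pi^2}\int_a^1\big((\varphi')^-\big)^2.$$

In the same way, $\int_0^a\varphi^2\le(4a^2/\pi^2)\int_0^a((\varphi')^+)^2$. Adding the two inequalities yields $\mathcal E(V)\ge\frac{\pi^2}4(\sqrt{A_+}+\sqrt{A_-})^2$.

If $0<a<1$, equality is attained by a rising quarter sine wave on $[0,a]$ joined to a falling one on $[a,1]$. If $A_-=0$, rising costs nothing, and the normalized functions $\min\{kx,\cos(\pi x/2)\}$ on $[0,1]$ approach equality as $k\to\infty$. The case $A_+=0$ is symmetric.

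*Part (c).* The first statement follows from (a), since the lowest eigenvalue of $-A\,d^2/dx^2+x^2$ on $\mathbb R$ is $\sqrt A$. For the second, reflection and rescaling reduce (EC.3) to the case $A_+=1$, $A_-=0$, with a factor $\sqrt A$.

Let $a=-\sqrt{\Theta_0}$, and let $\varphi_0>0$ be the Neumann eigenfunction on $(a,\infty)$, so that $\varphi_0''=(x^2-\Theta_0)\varphi_0$. Its derivative starts at zero, decreases on $(a,-a)$, and then increases to zero. Hence $R=-\varphi_0'/\varphi_0$ is nonnegative, with $R(a)=0$ and $R'-R^2=\Theta_0-x^2$. For every admissible $\varphi$,

$$\int_a^\infty(\Theta_0-x^2)\varphi^2=\int_a^\infty\big(-2R\varphi\varphi'-R^2\varphi^2\big)\le\int_a^\infty\big((\varphi')^-\big)^2.$$

Since $x^2\ge\Theta_0$ for $x\le a$, we obtain $\mathcal E(V)\ge\Theta_0$.

For the reverse inequality, extend $\varphi_0$ to the left of $a$ by an increasingly steep ramp, whose slope costs nothing. Then cut it off increasingly far to the right and normalize. The values in (EC.3) tend to $\Theta_0$. ∎

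### Proof of Corollary 2

For $r=2$, we have $\mathcal I(f)=\frac B4\int((f'')^-)^2/f$. Therefore, $\mathcal E(V)$ is proportional to $B$ for the flat peak. Dilating $f$ by $B^{1/6}$ shows that it is proportional to $B^{1/3}$ for the parabolic peak. We may thus take $B=1$. The proof of Proposition 5 uses only the form of the operators, so we can apply it with the single expression $G_U=-U''-U^2$.

*Parabolic peak.* Choose $0\le U\in C_c^\infty(\mathbb R)$ with $-U''\ge1$ on $[-1,1]$. For small $\eta>0$, we have $x^2+G_{\eta U}(x)\ge\eta/2$ on $\mathbb R$. Hence $c_2>0$. Any test density shows that $c_2<\infty$.

*Flat peak.* We claim that $\mathcal E(V)$ is the supremum of all $\delta>0$ for which

$$-w''=\delta+w^2,\qquad w(0)=w(1)=0 \tag{EC.4}$$

has a solution.

Suppose that $U\ge0$ satisfies $-U''\ge\delta+U^2$ on $[0,1]$. Start from $w_0=0$ and solve $-w_{k+1}''=\delta+w_k^2$ with zero boundary values. The maximum principle gives $0\le w_k\le w_{k+1}\le U$. By monotone convergence in the Green's function representation, the limit solves (EC.4).

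Conversely, a solution $w$ is nonnegative on $[0,1]$ and extends smoothly to a neighborhood. For $\eta>0$, multiplying $w+\eta$ by a suitable cutoff gives an admissible $U$ with $G_U\ge\delta-O(\eta)$ on $[0,1]$. This proves the claim.

Write $w(x)=\sqrt\delta\,z(\delta^{1/4}x)$. Then (EC.4) states that $-z''=1+z^2$ between two zeros at distance $\delta^{1/4}$. If $M$ is the maximum of $z$, then $\frac12z'^2+z+\frac13z^3=M+\frac13M^3$. Every $M>0$ gives such a solution, and its zeros have distance

$$2\int_0^M\frac{dz}{\sqrt{2(M-z)+\frac23(M^3-z^3)}}=2\sqrt{2M}\int_0^1\frac{dy}{\sqrt{1+M^2(1-y^2+y^4/3)}},$$

where we substituted $z=M(1-y^2)$. This distance is continuous in $M$ and tends to zero as $M\to0$ and as $M\to\infty$. It therefore has a maximum, whose fourth power is $c_1$. ∎

## EC.4. Proofs of Propositions

### Proof of Proposition 1

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. The premium solves

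$$\mathbb E\,\bar\Phi\big(q+(\Pi(x)-Y_x)/\sigma\big)=\bar\Phi(q).$$

The factors are bounded and $\bar\Phi'<0$. By the implicit function theorem, $\Pi$ is smooth with $\Pi(0)=0$. Using $\mathbb EY_x=0$ and $\bar\Phi''(q)=q\phi(q)$, we obtain

$$0=-\frac{\phi(q)}\sigma\Pi(x)+\frac{q\phi(q)}{2\sigma^2}\big(\Pi(x)^2+\mathbb EY_x^2\big)+O(|x|^3).$$

This implies $\Pi(x)=O(|x|^2)$. Equation (2) follows, because $\mathbb EY_x^2=\sum v_{j,n}x_{j,n}^2$.

We verify Assumption 2 with two observations. First, $\Pi(x)>0$ if and only if $\mathbb E\bar\Phi(q-Y_x/\sigma)>\bar\Phi(q)$.

Second, if $\Pi\ge0$ and $\mathbf P\{Y_e>0\}>\epsilon$ for all unit vectors $e$, then the growth condition holds. Otherwise, there would be a sequence with $|x_k|\to\infty$, $x_k/|x_k|\to e$, and $\Pi(x_k)/|x_k|\to0$. Then $(\xi_0+Y_{x_k}-\sigma q-\Pi(x_k))/|x_k|\to Y_e$ almost surely, and Fatou's lemma would give $\mathbf P\{Y_e>0\}\le\epsilon$.

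*Symmetric densities.* For $x\ne0$, the variable $Y_x$ has a symmetric density, so $\mathbf P\{Y_x>0\}=1/2>\epsilon$. Since $\phi(q-y)>\phi(q+y)$ for $y>0$, we have $\bar\Phi(q-y)+\bar\Phi(q+y)>2\bar\Phi(q)$ for $y\ne0$. Hence $\Pi(x)>0$, and Assumption 2 holds.

*Arbitrary distributions.* We have $|Y_x|\le C_0|x|$ for a constant $C_0$. There is also a $c_0>0$ with $\mathbf P\{Y_e>c_0\}\ge c_0$ for all unit vectors $e$. Otherwise, compactness and Fatou's lemma would give a unit vector with $\mathbf P\{Y_e>0\}=0$, although $Y_e$ has mean zero and positive variance.

If $0<C_0|x|\le\sigma q$, then $q-Y_x/\sigma\ge0$. Since $\bar\Phi$ is strictly convex on $[0,\infty)$, Jensen's inequality gives $\Pi(x)>0$. If $C_0|x|>\sigma q$, then

$$\mathbb E\bar\Phi(q-Y_x/\sigma)\ge c_0\bar\Phi\big(q(1-c_0/C_0)\big),$$

which exceeds $\bar\Phi(q)$ for all sufficiently large $q$. Choosing $\epsilon$ so small that this holds and $\epsilon<c_0$ proves Assumption 2. ∎

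### Proof of Proposition 2

The averages of $\Delta_nu_n$ over long intervals tend to zero, so $\kappa\le\bar d$.

Let $\delta<\bar d$, and choose $H$ with $d_t=\bar d$ for $|t|>H$. Define $y_t=\bar d$ for $|t|\le H$ and $y_t=0$ for $|t|>H'$. For $H<|t|\le H'$, let $y_t$ be the negative constant that makes $\sum_ty_t=0$. For large $H'$, we have $d_t+y_t\ge\delta$ for all $t$.

By symmetry, $\sum_tty_t=0$. The Laurent polynomial $\sum_ty_t\zeta^t$ therefore has a zero of order at least two at $1$, and $y=\nabla_rZ$ for a finitely supported $Z$. Proposition EC.1 provides a schedule with $\Delta_{n_0}u_{n_0}=y$. Hence $\kappa\ge\delta$. ∎

### Proof of Proposition 3

Fix a schedule $u$, and let $\delta$ be its value of the infimum in (3). Weighting by $\lambda_t$ and rearranging the absolutely convergent sums gives

$$\delta\sum_t\lambda_t\le\sum_t\lambda_td_t+\sum_{t,n}u_{t,n}(\Delta_n^*\lambda)_t-\sum_t\lambda_t\Pi(u^{(t)}). \tag{EC.5}$$

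Part (a) follows from $\Pi\ge0$ and $0\le u_{t,n}\le g$.

For Part (b), let $\rho=(1+\eta)^{-1/2}<1$. We claim that there is an $a_0>0$ such that

$$\Pi(x)\ge\rho\sum_{j,n}b_{j,n}\big(2a_{j,n}x_{j,n}-a_{j,n}^2\big) \tag{EC.6}$$

for all $x$ and all $a_{j,n}\in[0,a_0]$. In a small ball around zero, (2) gives $\Pi(x)\ge\rho\sum b_{j,n}x_{j,n}^2$, which implies (EC.6) for every $a$. Outside this ball, continuity and Assumption 2 give $\Pi(x)\ge c|x|$, while the right-hand side is at most $Ca_0|x|$. A sufficiently small $a_0$ proves the claim.

Let $\theta=\min\{1-\rho,\ a_0\min_nb_n\}$, and define

$$w_{t,n}=\rho\sum_jb_{j,n}\lambda_{t+j},\qquad\alpha_{t,n}=\frac{(\Delta_n^*\lambda)_t^+}{2w_{t,n}}.$$

The hypothesis on $\lambda$ gives $w_{t,n}\ge b_n\lambda_t/(1+\eta)$ and $(\Delta_n^*\lambda)_t\le\theta\lambda_t$. Hence $\alpha_{t,n}\le\theta/b_n\le a_0$. We apply (EC.6) to $x=u^{(t)}$ with $a_{j,n}=\alpha_{t-j,n}$, multiply by $\lambda_t$, and sum over $t$:

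$$\sum_t\lambda_t\Pi(u^{(t)})\ge\sum_{t,n}w_{t,n}\big(2\alpha_{t,n}u_{t,n}-\alpha_{t,n}^2\big)=\sum_{t,n}\left(u_{t,n}(\Delta_n^*\lambda)_t^+-\frac{\big((\Delta_n^*\lambda)_t^+\big)^2}{4w_{t,n}}\right).$$

Inserting this into (EC.5), using the lower bound on $w_{t,n}$, and taking the supremum over $u$ proves (4). ∎

### Proof of Proposition 4

Fix $\eta$ and the corresponding $\theta$ from Proposition 3. Let $f=\psi^6$ be supported in $[1-R,R-1]$, and choose $\tau>0$ with $e^{\tau W}-1=\theta/2$. With $\mathcal S=\{t:|ht|\le R\}$, define

$$\lambda_t=f(ht)+h^5e^{-\tau\operatorname{dist}(t,\mathcal S)}.$$

We write $\psi_t=\psi(ht)$ and assume $hW<1/2$.

*The weights vary slowly.* For $|j|\le W$, the second term changes by at most $\theta\lambda_t/2$ between $t$ and $t+j$. The first term changes only if $t\in\mathcal S$, and then by at most

$$C\big(h\psi_t^5+h^6\big)\le Ch^{1/6}\big(\psi_t^6+h^5\big)=Ch^{1/6}\lambda_t.$$

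Here, we used $h^{5/6}\psi_t^5\le h^5+\psi_t^6$. So (4) applies for small $h$.

*Periods with $|ht|>R-1/2$.* The function $f$ does not affect $\lambda_t$ or $(\Delta_n^*\lambda)_t$. The summand in the last sum of (4) vanishes unless $t$ lies outside $\mathcal S$ or within distance $W$ of its complement, and it is always at most $C\lambda_t$. These periods contribute $O(h^5)$ in total.

*Periods with $|ht|\le R-1/2$.* The second term of $\lambda$ is constant on $[t-W,t+W]$. Taylor's theorem and $|f^{(r)}|\le C\psi^{6-r}$ give

$$(\Delta_n^*\lambda)_t=h^r\big(\mathcal D_n^*f(ht)+O(h)\big),\qquad|(\Delta_n^*\lambda)_t|\le Ch^r(\psi_t+h)^{6-r}.$$

Since $\lambda_t\ge c(\psi_t+h)^6$, the summand divided by $h^{2r}$ is at most $C(\psi_t+h)^{6-2r}$. Along $t=\lfloor x/h\rfloor$, this ratio converges to the corresponding integrand of $\mathcal I(f)$ if $\psi(x)>0$, and to zero if $\psi(x)=0$. By bounded convergence,

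$$h\sum_{t,n}\frac{\big((\Delta_n^*\lambda)_t^+\big)^2}{4b_n\lambda_t}=h^{2r}\big(\mathcal I(f)+o(1)\big).$$

Finally, we multiply (4) by $h$. On the left, we may drop the second term of $\lambda$, because $\kappa\ge0$. On the right, this term adds at most $C\bar dh^5=o(h^{2r})$ to $h\sum_t\lambda_td_t$. None of the error bounds depends on $d$ or $g$, and $\eta$ was arbitrary. ∎

### Proof of Proposition 5

Denote the second and third expressions in the proposition by $\mathcal E_2$ and $\mathcal E_3$, with the minimum read as an infimum for now. For a smooth density $f$, integration by parts gives

$$\int G_Uf=\sum_n\int\big(U_n\mathcal D_n^*f-b_nU_n^2f\big). \tag{EC.7}$$

If $f$ is a test density, then $\mathcal D_n^*f$ vanishes wherever $f$ does. Pointwise maximization over $U_n\ge0$ shows that $\tilde{\mathcal I}(f\,dx)\le\mathcal I(f)$. Hence $\mathcal E_2\le\mathcal E_3\le\mathcal E(V)<\infty$.

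*Step 1: $\mathcal E_3\le\mathcal E_2$.* We use the following case of the minimax theorem of Fan (1953). If a real function is continuous and convex in a variable from a compact convex set, and concave in a variable from a convex set, then the minimum over the first variable and the supremum over the second can be interchanged.

Set $V(\pm\infty)=\infty$ and $G_U(\pm\infty)=0$. Then $V$ is lower semicontinuous on $[-\infty,\infty]$ and is an increasing limit of continuous real functions. Apply the theorem to $\int(\hat V+G_U)\,d\nu$. The first variable is a probability measure $\nu$ on $[-\infty,\infty]$, with the weak topology. The second is the pair $(U,\hat V)$, where $\hat V\le V$ is continuous and real. We obtain

$$\min_\nu\Big\{\int V\,d\nu+\tilde{\mathcal I}(\nu)\Big\}=\sup_{U,\hat V}\min_x\{\hat V(x)+G_U(x)\}\le\mathcal E_2.$$

Since $\tilde{\mathcal I}\ge0$, a minimizer has $\int V\,d\nu<\infty$ and is carried by $\bar\Omega\subseteq\mathbb R$. Thus $\mathcal E_3$ is attained and equals $\mathcal E_2$.

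*Step 2: $\mathcal E(V)\le\mathcal E_3$.* We approximate a minimizer $\nu$ by test densities.

For a shape of type (i), first contract $\nu$ toward the midpoint of $\Omega$ by a factor $k<1$. With the midpoint as origin, the substitution $U_n(x)\mapsto k^rU_n(kx)$ shows that this multiplies $\tilde{\mathcal I}$ by $k^{-2r}$. The integral of $V$ converges as $k\uparrow1$. At an arbitrarily small cost, we may therefore assume for type (i) that $\nu$ has compact support in $\Omega$.

For $0<\rho\le1$, let $f_\rho$ be the convolution of $\nu$ with the density $(\pi\rho)^{-1}\operatorname{sech}(x/\rho)$. It is smooth and positive, and $|f_\rho^{(i)}|\le\rho^{-i}f_\rho$ for $i=1,2$. It is a mixture of translates of $\nu$, and the admissible tuples $U$ are closed under translation. Hence $\tilde{\mathcal I}(f_\rho\,dx)\le\tilde{\mathcal I}(\nu)$.

The pointwise maximizers $(\mathcal D_n^*f_\rho)^+/(2b_nf_\rho)$ in (EC.7) are bounded. They can be approximated in $L^2(f_\rho\,dx)$ by nonnegative functions in $C_c^\infty(\mathbb R)$. It follows that

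$$\mathcal I(f_\rho)=\tilde{\mathcal I}(f_\rho\,dx)\le\tilde{\mathcal I}(\nu).$$

Let $\chi\in C_c^\infty(\Omega)$ satisfy $0\le\chi\le1$ and $\chi=1$ on a compact interval $\mathcal K$. Then $f=\chi^6f_\rho=(\chi f_\rho^{1/6})^6$ is a positive multiple of a test density. Outside $\mathcal K$, we have $|f^{(r)}|\le C\rho^{-r}\chi^{6-r}f_\rho$. Therefore,

$$\mathcal I(f)\le\tilde{\mathcal I}(\nu)+C\rho^{-2r}\int_{\mathbb R\setminus\mathcal K}f_\rho, \tag{EC.8}$$

where $C$ depends on $\chi$ only through bounds on $\chi'$ and $\chi''$. By homogeneity, we also have $\mathcal E(V)\int f\le\int_\Omega Vf+\mathcal I(f)$.

For type (i), fix $\mathcal K$ with the support of $\nu$ in its interior, and let $\rho\to0$. The last term of (EC.8) tends to zero exponentially fast, $\int f\to1$, and $\int_\Omega Vf\to\int V\,d\nu$.

For type (ii), first let $\mathcal K\uparrow\mathbb R$ with $\chi'$ and $\chi''$ uniformly bounded. This gives $\mathcal E(V)\le\int Vf_\rho+\tilde{\mathcal I}(\nu)$. Then let $\rho\to0$. The growth condition implies $V(x+\rho y)\le C(1+V(x)+|y|^a)$, so $\int Vf_\rho\to\int V\,d\nu$ by dominated convergence.

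In both cases, we obtain $\mathcal E(V)\le\mathcal E_3$. ∎
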